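# Smallest Causal Explanations by Critical Refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal explanation of an image classification is a minimal set of pixels that preserves the label when all other pixels are masked. Black-box tools search for small explanations by refining random masks, with no guarantee on the size of the result.

We show that refinement finds an optimal explanation if it branches at the right rate. Suppose that a monotone classifier on $n$ pixels has $m$ explanations, the smallest of size $k$. Our algorithm finds an explanation of size at most $\alpha k$ using $\alpha m^{1/\alpha}\,\mathrm{poly}(k,\log n)$ label queries. This holds for every $\alpha\ge1$, including the exact case $\alpha=1$. The exponent $1/\alpha$ is optimal, and under the randomized Strong Exponential Time Hypothesis it is optimal even for white-box algorithms. A version of the guarantee holds without monotonicity.

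The method also identifies the pixels of highest responsibility exactly. In learning-theoretic terms, it learns any $r$-uniform hypergraph with $m$ edges from $m\,\mathrm{poly}(r,\log n)$ edge-detecting queries, removing the exponential dependence on $r$ from the bound of Angluin and Chen (2006).

## 1 Introduction

Chockler, Kelly, Kroening and Sun (2026) use actual causality to define explanations of image classifiers. Their tool ReX computes approximate explanations by masking parts of an image and refining the masks that keep the label. Its explanations are small in experiments. However, the analysis bounds only the number of calls to the model, and does not say how far the output is from a smallest explanation.

No efficient black-box method can be close to optimal on all classifiers, since a small explanation can hide among exponentially many large ones. It is less clear what happens when the competing explanations are few. Listing them is not an option, because $m$ explanations can take exponentially many calls in $m$ to list (Angluin 1988). We study the following research questions.

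- **RQ1** When can a smallest explanation be computed from labels alone?
- **RQ2** Can the pixels of highest responsibility be identified exactly?
- **RQ3** What is the best trade-off between explanation size and the number of calls?
- **RQ4** Does access to the network improve this trade-off?

Our answers come from one short algorithm. To find an explanation of size $k$, we thin the current mask at random, so that a given set of $k$ pixels survives with probability $1/2$. We do this twice and continue from every result that keeps the label. The masks containing the target form a critical branching process, which survives long enough with inverse-polynomial probability. The masks containing any larger explanation form a subcritical process, so each competitor adds little work. Overlaps between explanations, which are the main difficulty for earlier methods, play no part in the analysis.

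Section 2 reviews related work and Section 3 gives the background. Section 4 states the upper bounds, and Section 5 presents and analyzes the algorithm. Section 6 proves the lower bounds. Two further proofs are in the appendices.

## 2 Related Work

**Causal and formal explanations.** ReX builds on the definitions of Halpern (2016) and of Chockler and Halpern (2024). It relies on the heuristic that highly responsible pixels lie in highly responsible superpixels. Its recent extensions use exhaustive search or similar heuristics (Elimelech et al. 2026; Yaacov et al. 2026). For general ReLU networks, the smallest explanation is NP-hard to approximate within $n^{1-\varepsilon}$ (Bassan, Eliav and Gur 2025).

Methods with guarantees on size commonly use hitting-set duality (Ignatiev, Narodytska and Marques-Silva 2019; Bassan and Katz 2023). Their number of iterations is bounded by the number of minimal sets that meet all explanations. This number is $k^m$ already for $m$ disjoint explanations of size $k$.

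**Certification.** Blanc, Koch, Lange and Tan (2022) and Gupta and Manoj (2023) find certificates of monotone functions with few queries. They compare the output with the worst-case certificate complexity of the function, rather than with the optimum for the given input. Gupta and Manoj also show that finding the optimum can require exhaustive search.

**Hidden hypergraphs.** Querying a monotone classifier amounts to asking whether a vertex set contains an edge of a hidden hypergraph. Angluin and Chen (2006) learn $r$-uniform hypergraphs with $O(2^{4r}m\,\mathrm{poly}(r,\log n))$ such queries. When edge sizes lie between $r-\Delta$ and $r$, they use $2^{O((1+\Delta/2)r)}m^{1+\Delta/2}\,\mathrm{poly}(\log n)$ queries, and they prove that this exponent of $m$ is optimal.

Balkanski, Hanguir and Wang (2022) ask which hypergraphs can be learned without exponential dependence on the edge size. They obtain polynomial bounds for matchings and for near-uniform hypergraphs of bounded degree. Our result covers all uniform hypergraphs. In a different model, with random examples as well as queries, Alman et al. (2025) learn non-monotone DNFs with equal-length terms in quasi-polynomial time. We know of no earlier bound polynomial in $m$ and $n$ for finding a smallest edge.

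**Origin of the technique.** Critical binary branching, and the recurrence in Lemma 5.2, come from the minimum-cut algorithm of Karger and Stein (1996). Replicating the surviving samples is also the idea of multilevel splitting (Kahn and Harris 1951) and of Aldous and Vazirani (1994). Our branching tree has exponential size. The new point is that pruning it with the classifier leaves a tree whose size is controlled by the number of competing explanations.

## 3 Background on Causal Explanations

Fix a classifier, a masking value, and an image with pixel set $V$, where $|V|=n\ge2$. The causal model of Chockler et al. (2026) has one binary variable per pixel, recording whether it is visible. Its output records whether the label is unchanged. The model is therefore described by a function $f:2^V\to\{0,1\}$, where $f(S)=1$ if showing exactly the pixels of $S$ gives the original label.

We call such a set $S$ *sufficient*. We have $f(V)=1$, and we exclude the trivial case $f(\emptyset)=1$. A *call* is one evaluation of $f$.

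**Definition 3.1 (Chockler et al. 2026).** An *explanation* is a sufficient set with no sufficient proper subset. The *sufficient responsibility* of a pixel is $1/|E|$, where $E$ is a smallest explanation containing it. It is $0$ if no explanation contains the pixel.

Throughout, $\log$ is to base $2$ and $\delta\in(0,1/2]$ is an error probability.

## 4 Theoretical Foundations

> **RQ1** When can a smallest explanation be computed from labels alone?

**Definition 4.1.** A sufficient set is *stable* if all its supersets are sufficient. It is *locally minimal* if removing any single pixel makes it insufficient. The classifier is *monotone* on the image if every sufficient set is stable. We write $k^*$ for the smallest size of a stable set, and $m$ for the number of locally minimal sufficient sets.

For a monotone classifier, $m$ is the number of explanations and $k^*$ is the size of a smallest one.

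Without monotonicity, we cannot hope to compete with all sufficient sets. If only $V$ and one hidden set of size $n/2$ are sufficient, then $m=2$, yet finding the hidden set takes exponentially many calls. We therefore compete with the stable sets, which preserve the label in every masking context.

**Theorem 4.2.** *There is a randomized black-box algorithm that, given $\alpha\ge1$ and $\delta$, returns a locally minimal sufficient set. With probability at least $1-\delta$, this set has size at most $\alpha k^*$. The expected number of calls is*

1. $O\big(\alpha\, m^{1/\alpha}\,(k^*)^4\log^3 n\,\log(1/\delta)\big)$ *in the version for monotone classifiers;*
2. $O\big(m^{1/\alpha}\,(k^*)^3 n^2\log^2 n\,\log(1/\delta)\big)$ *in the version for arbitrary classifiers.*

*The algorithm is given neither $m$ nor $k^*$, and spends expected time $\mathrm{poly}(n)$ per call.*

Taking $\alpha=1$ gives a smallest explanation of a monotone classifier at a cost linear in $m$.

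For an example of part 2, let $f$ be a DNF with $s$ terms, with negations allowed. A locally minimal sufficient set equals the set of positive literals of any term it satisfies, so $m\le s$. The cost is therefore polynomial for hidden rule sets and decision trees.

> **RQ2** Can the pixels of highest responsibility be identified exactly?

**Theorem 4.3.** *Let $f$ be monotone with at most $m$ explanations, each of size at least $k\ge1$. Given $m$, $k$ and an integer $\Delta\ge0$, a randomized black-box algorithm lists exactly the explanations of size at most $\ell=k+\Delta$, with probability at least $1-\delta$. The expected number of calls is*

1. $O\big(m\,k^2\log^2 n\,\log(m/\delta)\big)$ *for $\Delta=0$;*
2. $O\big(m^{1+\Delta/2}\,(2\ell+2)^{\Delta+4}\log n\,\log^3(m/\delta)\big)$ *in general.*

*For fixed $\Delta$, the expected running time is polynomial in $n$, $m$ and $\log(1/\delta)$.*

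We can take $k=k^*$, computed by Theorem 4.2. The list determines all pixels of responsibility at least $1/\ell$, with their exact responsibilities. In particular, part 1 finds the pixels of highest responsibility.

Applying part 1 to the function "$S$ contains an edge" gives the following.

**Corollary 4.4.** *For every $r$, an $r$-uniform hypergraph with $n$ vertices and at most $m$ edges can be learned exactly, with probability at least $1-\delta$, in expected polynomial time and with $O(m\,r^2\log^2 n\,\log(m/\delta))$ expected edge-detecting queries.*

Size need not be the only objective. Let $P_1,\dots,P_N\subseteq V$ be *patches* with positive integer weights $w_1,\dots,w_N$ of total $W$, and define
$$c(S)=\sum_{j:\;P_j\cap S\ne\emptyset}w_j .$$
Single-pixel patches give arbitrary additive costs. Square patches measure the area of a dilation of $S$, which favors compact explanations over scattered ones.

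**Theorem 4.5.** *For any classifier, a randomized black-box algorithm finds, with probability at least $1-\delta$, a sufficient set whose cost $c$ is at most that of every stable set. Its expected time and number of calls are $m\cdot\mathrm{poly}(n,N,\log W,\log(1/\delta))$.*

This theorem also applies outside explainability. Given an independence system by an oracle, call $S$ sufficient when $V\setminus S$ is independent. Then a maximum-weight independent set can be found in expected time linear in the number of maximal independent sets, up to a polynomial factor. By contrast, those sets cannot in general be listed in output-polynomial time unless $\mathrm P=\mathrm{NP}$ (Lawler, Lenstra and Rinnooy Kan 1980).

## 5 The Critical Refinement Algorithm

The algorithm takes a target size $k\ge1$ and an acceptable size $K\ge k$. It has two parts: a procedure that tries to extract a small sufficient set from a mask, and a refinement that generates the masks.

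### 5.1 Explanation Extraction

An *extraction procedure* is a deterministic procedure that takes a sufficient set $S$ and either returns a sufficient subset of size at most $K$ or fails. It must not fail when $|S|\le K$. A sufficient set on which it fails is a *trap*. We use two standard procedures (see Angluin 1988; Gupta and Manoj 2023).

**Lemma 5.1.** *There are extraction procedures using $O(n^2)$ calls for arbitrary classifiers and $O(K\log n)$ calls for monotone ones. Both return only locally minimal sets. For both, every trap contains a locally minimal sufficient set of size at least $K+1$.*

*Proof.* For arbitrary classifiers, remove single pixels for as long as some removal preserves sufficiency. Return the result if it has at most $K$ pixels, and fail otherwise.

For monotone classifiers, write $S=\{v_1,\dots,v_s\}$ and start with $F=\emptyset$ and $j=s$. We maintain that $F\cup\{v_1,\dots,v_j\}$ is sufficient. While $F$ is insufficient, use binary search to find the least $i\le j$ for which $F\cup\{v_1,\dots,v_i\}$ is sufficient. Add $v_i$ to $F$ and set $j=i-1$.

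If run to completion, this produces a sufficient set $E$. For each chosen $v_i$, the set $E\setminus\{v_i\}$ lies inside the insufficient set $F\cup\{v_1,\dots,v_{i-1}\}$ from the step that chose $v_i$. Hence $E$ is an explanation. We stop and fail if $F$ has $K$ pixels and is still insufficient, in which case $|E|>K$. ∎

### 5.2 Iterative Refinement

Put
$$q=2^{-1/k},\qquad L=\lceil k\log(2n)\rceil,$$
so that $q^k=1/2$ and $nq^L\le1/2$. A coin of bias $q$ can be sampled exactly by drawing the bits of a uniform $u\in[0,1]$ until it is decided whether $u^k<1/2$.

**Algorithm 1:** $\mathit{refine}(S,i)$

```
INPUT: a sufficient set S and a depth i
1: run the extraction procedure on S
2: if it returns a set, output that set and halt the whole run
3: if i < L then
4:     repeat twice, independently:
5:         form S' by keeping each pixel of S independently with probability q
6:         if f(S') = 1 then refine(S', i+1)
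```

A *run* is an execution of $\mathit{refine}(V,0)$. It *succeeds* if it produces an output.

For the analysis, we toss all coins in advance. Take the complete binary tree of depth $L$. For each non-root node and each pixel, toss an independent coin that keeps the pixel with probability $q$. The *mask* of a node consists of the pixels kept at every step on the path from the root. We call this the *full tree*.

The full tree does not depend on $f$, and a run explores part of it. A mask at depth $i$ contains each pixel independently with probability $q^i$.

**Lemma 5.2.** *Let $|T|\le k$. In a full tree of any depth $L$, some leaf contains $T$ with probability at least $2/(L+2)$. Conditioned on this event, the leftmost such leaf contains each pixel outside $T$ independently with probability $q^L$.*

*Proof.* Let $u_d$ be the probability that a node containing $T$ has a descendant $d$ levels below that contains $T$. Then $u_0=1$. Each child contains $T$ with probability $q^{|T|}\ge1/2$, and the two subtrees use independent coins. Thus
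$$u_{d+1}\ \ge\ 1-(1-u_d/2)^2\ =\ u_d-u_d^2/4 .$$
The right side is increasing in $u_d$ on $[0,1]$. So if $u_d\ge 2/(d+2)$, then
$$u_{d+1}\ \ge\ \frac{2d+3}{(d+2)^2}\ \ge\ \frac{2}{d+3}.$$
The first claim follows by induction.

The set of leaves containing $T$ depends only on the coins of the pixels in $T$. The coins of the other pixels are independent of these, which gives the second claim. ∎

With our choice of $L$, that leaf has no pixel outside $T$ with conditional probability at least $1-nq^L\ge1/2$. Therefore
$$\Pr[\text{some leaf of the full tree equals }T]\ \ge\ \frac1{L+2}. \tag{1}$$

### 5.3 Illustrative Example

Let $T=\{t_1,\dots,t_k\}$, and consider the monotone classifier whose explanations are $T$ and
$$E_i=(T\setminus\{t_i\})\cup\{a_i,b_i\},\qquad i=1,\dots,k,$$
where the $a_i$ and $b_i$ are $2k$ further pixels.

Suppose that we keep a single mask, visit the pixels in random order, and remove each one if the label survives. We reach $T$ exactly when no $t_i$ comes first in its triple $\{t_i,a_i,b_i\}$. This has probability $(2/3)^k$, so exponentially many restarts are needed although $m=k+1$.

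By (1), a run of Algorithm 1 with $K=k$ finds $T$ with probability $\Omega(1/(k\log n))$. Each $E_i$ lies in at most one mask per level in expectation, so the run visits only $O(kL)$ masks in expectation.

### 5.4 Termination and Complexity

Let $S_p$ contain each pixel independently with probability $p$, and define
$$\rho=\sup_{0<p\le1}\frac{\Pr[S_p\text{ is a trap}]}{p^k}.$$
This compares the chance that a random mask misleads the extraction with the chance that it contains a given set of $k$ pixels.

**Proposition 5.3.** *For any classifier and any extraction procedure, perform $\lceil(L+2)\ln(1/\delta)\rceil$ independent runs.*

1. *If a stable set of size at most $k$ exists, some run succeeds with probability at least $1-\delta$.*
2. *Whether or not such a set exists, the expected number of extractions and other calls is $O((1+\rho)L^2\log(1/\delta))$.*

*Proof.* Let $T$ be stable with $|T|\le k$. If a leaf of the full tree equals $T$, then all its ancestors contain $T$ and are sufficient. The run therefore reaches this leaf unless it succeeds earlier, and extraction succeeds on $T$ because $|T|\le K$. By (1), each run succeeds with probability at least $1/(L+2)$. This proves part 1.

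A run creates children only at traps. Let $X$ be the number of nodes of the full tree, at depths less than $L$, whose masks are traps. The run makes at most $1+2X$ extractions and $2X$ other calls. Depth $i$ has $2^i=(q^i)^{-k}$ nodes, so
$$\mathbb E[X]=\sum_{i=0}^{L-1}\frac{\Pr[S_{q^i}\text{ is a trap}]}{(q^i)^k}\le L\rho .$$
Multiplying by the number of runs proves part 2. ∎

**Lemma 5.4.** *For the procedures of Lemma 5.1, $\rho\le m^{k/(K+1)}$.*

*Proof.* Every trap contains one of at most $m$ fixed sets, each of size at least $K+1$. Put $\theta=k/(K+1)\in(0,1)$. A union bound and the inequality $\min(1,x)\le x^\theta$ give
$$\Pr[S_p\text{ is a trap}]\le\min(1,mp^{K+1})\le m^{\theta}p^k. \qquad ∎$$

*Proof of Theorem 4.2.* For $k=1,2,\dots$, perform the runs of Proposition 5.3 with $K=\lfloor\alpha k\rfloor$ and fresh coins. Return the first output. Stage $n$ always succeeds, since then $|V|\le K$. With probability at least $1-\delta$ we stop by stage $k^*$, and the output then has size at most $\alpha k^*$.

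Since $K+1>\alpha k$, Lemma 5.4 gives $\rho\le m^{1/\alpha}$. If stage $k$ is reached, its expected number of extractions and other calls is therefore
$$O\big(m^{1/\alpha}k^2\log^2 n\,\log(1/\delta)\big).$$
Each extraction costs $O(\alpha k\log n)$ calls in the monotone version and $O(n^2)$ in the general one. Stage $k^*+j$ is reached with probability at most $2^{-j}$. Summing over the stages gives both bounds. ∎

*Proof of Theorem 4.3, part 1.* Run Algorithm 1 without lines 1 and 2, and record the sufficient leaves of size $k$. These are explanations, since no smaller set is sufficient.

Every sufficient mask contains an explanation. Hence the expected number of sufficient masks at depth $i$ is at most $2^i\,m\,q^{ik}=m$, and a run makes at most $2mL$ calls in expectation.

By (1) and monotonicity, a run records any given explanation of size $k$ with probability at least $1/(L+2)$. By a union bound, $\lceil(L+2)\ln(m/\delta)\rceil$ runs record them all with probability at least $1-\delta$. ∎

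Part 2 of Theorem 4.3 is proved in Appendix A, and Theorem 4.5 in Appendix B.

## 6 Evaluation

We evaluate the algorithm against lower bounds that apply to all methods.

> **RQ3** What is the best trade-off between explanation size and the number of calls?
>
> **RQ4** Does access to the network improve this trade-off?

### 6.1 Results

The randomized Strong Exponential Time Hypothesis (SETH; cf. Impagliazzo and Paturi 2001) states that for every $\eta>0$ there is a $w$ such that $w$-SAT on $\nu$ variables has no bounded-error algorithm running in time $O(2^{(1-\eta)\nu})$. The next proof uses the standard device of hiding a set below a threshold (cf. Gupta and Manoj 2023).

**Theorem 6.1.** *Fix $\alpha\ge1$, $0<\varepsilon\le1/\alpha$ and $b\ge1$. Consider algorithms that, for every monotone classifier, return a sufficient set of size at most $\alpha k^*$ with probability at least $2/3$.*

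1. *No such black-box algorithm makes $O(m^{1/\alpha-\varepsilon}n^b)$ calls in expectation.*
2. *Under randomized SETH, no such algorithm runs in expected time $O(m^{1/\alpha-\varepsilon}s^b)$ when given the classifier as a Boolean circuit or ReLU network of description length $s$.*

*Proof.* Fix an integer $k\ge(4b+2)/\varepsilon$, put $K=\lfloor\alpha k\rfloor$, and let $n$ grow. For a family $\mathcal T$ of $k$-subsets of $V$, define the monotone function
$$f_{\mathcal T}(S)=1\iff |S|>K\ \text{ or }\ S\text{ contains a member of }\mathcal T .$$
Its explanations have size $k$ or $K+1$, so $m\le2n^{K+1}$. Since $(K+1)(1/\alpha-\varepsilon)\le k+1-\varepsilon k$,
$$m^{1/\alpha-\varepsilon}\,n^{2b}=O\big(n^{k(1-\varepsilon/2)}\big). \tag{2}$$
If $\mathcal T\neq\emptyset$, a correct output has at most $K$ pixels and contains a member of $\mathcal T$. We stop the supposed algorithm at six times the bound on its expected cost. By Markov's inequality, it still succeeds with probability at least $1/2$.

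For part 1, let $\mathcal T=\{T\}$ with $T$ a uniformly random $k$-set, and let $Q$ be the resulting limit on calls. Fix the algorithm's coins and run it on $f_\emptyset$. Those of its queries and its output that have size at most $K$ contain at most $(Q+1)\binom Kk$ sets of size $k$ in total. For every other $T$, the execution on $f_{\{T\}}$ is identical and fails. Hence
$$(Q+1)\binom Kk\ge\frac12\binom nk .$$
So $Q=\Omega(n^k)$, contradicting (2).

For part 2, take a $w$-CNF on $\nu$ variables, padded so that $k$ divides $\nu$. Split the variables into $k$ equal blocks, and create one pixel for each assignment to each block. Then $n=k2^{\nu/k}$. Let $\mathcal T$ consist of the sets, with one pixel per block, that encode satisfying assignments.

A circuit for $f_{\mathcal T}$ first counts the visible pixels. If there are at most $K$, it reads off their indices and tests each of the constantly many $k$-subsets against the formula. The circuit has $n\,\mathrm{poly}(\nu)$ gates and can be written down in time $O(n^2)$. It becomes a ReLU network through $\neg x=1-x$ and $x\wedge y=\mathrm{ReLU}(x+y-1)$, with the all-ones image and masking value $0$.

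A sufficient set of size at most $K$ exists exactly when the formula is satisfiable. By (2), the algorithm decides this with one-sided error in time $O(2^{(1-\varepsilon/2)\nu})$, for every $w$. This contradicts randomized SETH. ∎

Together, Theorems 4.2 and 6.1 answer **RQ3** and **RQ4**. The cost of ratio $\alpha$ is $m^{1/\alpha}$ up to polynomial factors in the input size, and under SETH opening the black box does not improve the exponent.

Theorem 4.3 computes only the top of the responsibility map. This restriction is necessary, as a small change to examples of Angluin (1988) and Angluin and Chen (2006) shows.

**Proposition 6.2.** *Let $g\ge2$ and $t\ge1$. For monotone classifiers with $k^*=2$ and $m\le t\binom g2+1$, deciding with probability $2/3$ whether a given pixel has responsibility $0$ or $1/(t+1)$ requires at least $g^t/3$ calls in the worst case.*

*Proof.* Let $V$ consist of a pixel $z$ and $t$ groups of $g$ pixels. Let $f_0$ accept the sets that contain two pixels of the same group. For a set $T$ consisting of $z$ and one pixel from each group, let $f_T$ also accept all supersets of $T$.

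The responsibility of $z$ is $0$ under $f_0$ and $1/(t+1)$ under $f_T$. The two functions differ only on $T$ itself. For uniformly random $T$, an algorithm making $Q$ calls therefore distinguishes them with advantage at most $Q/g^t$, and it needs advantage $1/3$. ∎

With $g=2$, the full responsibility map needs exponentially many calls in $m$. With $t=\Delta+1$ fixed, the responsibilities of value at least $1/(k^*+\Delta)$ need $\Omega(m^{(\Delta+1)/2})$ calls.

### 6.2 Discussion

**Certifying other tools.** Part 1 of Proposition 5.3 assumes nothing about the classifier. Suppose that a tool returns a sufficient set of size $k+1$, and we perform the runs with $K=k$. Either we obtain a smaller sufficient set, or we reject the hypothesis that a smaller stable set exists, at significance level $\delta$. For monotone classifiers this is a statistical certificate of optimality.

**Limitations.** A deep network may have exponentially many locally minimal sets at the level of single pixels, and we make no empirical claim about $m$. The bound in terms of $\rho$ can be much smaller, since it counts only the masks on which extraction fails. It holds for any extraction procedure, including one built from ReX with a fixed seed. All results also hold with a fixed set of superpixels in place of pixels.

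## 7 Conclusions and Future Work

Refinement that branches at the critical rate computes smallest explanations of monotone classifiers from labels alone, at a cost linear in the number of explanations. It attains the optimal exponent for every approximation ratio, and it finds the most responsible pixels exactly. For arbitrary classifiers it competes with every stable sufficient set.

Three questions remain open. We do not know whether the exact algorithm can be made deterministic while staying polynomial in $n$ and $m$. We have not determined the best polynomial factors in $k$ and $\log n$. Finally, the size of $\rho$ for trained image classifiers has yet to be measured.

## A Explanations of Nearly Smallest Size

We prove part 2 of Theorem 4.3. Smaller explanations now generate supercritical processes, so we stop the refinement early and finish with a bounded search.

Put $q=2^{-1/\ell}$ and $L=\lceil(\ell/2)\log(2m)\rceil$. Run Algorithm 1 without lines 1 and 2, and call $\mathit{finish}(S,\emptyset)$ at every sufficient leaf $S$. Perform $R=\lceil(L+2)\ln(m/\delta)\rceil$ independent runs. They share a list $H$, initially empty, which is the output.

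**Algorithm 2:** $\mathit{finish}(S,F)$

```
 1: loop
 2:     if some member of H is contained in S, let E be such a member
 3:     else
 4:         if f(S) = 0, return
 5:         run the monotone extraction on S with K = ℓ; if it fails, return
 6:         let E be its result, and add E to H
 7:     if E ⊆ F, return
 8:     if E \ F is a single pixel v, remove v from S
 9:     else
10:         for each v in E \ F with |(F ∪ E) \ {v}| ≤ ℓ:
11:             finish(S \ {v}, (F ∪ E) \ {v})
12:         return
```

The procedure terminates because $S$ shrinks. Every member of $H$ is an explanation of size at most $\ell$.

Fix an explanation $T$ with $|T|\le\ell$. Call $S\supseteq T$ *clean* if every explanation inside $S$ has at most one pixel outside $T$.

**Lemma A.1.** *If $S$ is clean and $F\subseteq T$, then $T\in H$ after $\mathit{finish}(S,F)$.*

*Proof.* We use induction on $|S|$. Let $E\ne T$ be an explanation inside $S$. Neither of $E$ and $T$ contains the other, so $E$ has exactly one pixel $v^*$ outside $T$, and $|E|\le|T|\le\ell$. Hence $S$ is sufficient and is not a trap, so lines 4 and 5 do not return.

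If the chosen $E$ equals $T$, we are done. Otherwise $v^*\in E\setminus F$, so line 7 does not return. Either line 8 removes $v^*$, or line 11 is executed with $v=v^*$, since $(F\cup E)\setminus\{v^*\}\subseteq T$. In both cases the hypotheses hold again with the smaller set $S\setminus\{v^*\}$. ∎

**Success probability.** By Lemma 5.2 with $\ell$ in place of $k$, some leaf contains $T$ with probability at least $2/(L+2)$. Given this, the leftmost such leaf fails to be clean with probability at most $mq^{2L}\le1/2$. Each run therefore reaches a clean leaf with probability at least $1/(L+2)$. By Lemma A.1 and a union bound over $T$, the final list is complete with probability at least $1-\delta$.

**Number of calls.** At any depth $i\le L$, the expected number of sufficient masks is at most
$$2^i\,m\,q^{ik}=m\,2^{i\Delta/\ell}\le 2m(2m)^{\Delta/2}.$$

The first recursive call of $\mathit{finish}$ has $|F|\ge k-1$. Each deeper call enlarges $F$, and $|F|\le k+\Delta$ throughout. The recursion thus has depth at most $\Delta+2$ and branching at most $\ell$. This gives at most $(\ell+1)^{\Delta+2}$ invocations per leaf.

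One execution of lines 4–6 costs $O(\ell\log n)$ calls. It either ends its invocation or adds a new explanation to $H$, and the latter happens at most $m$ times overall. The expected total is therefore
$$O\Big(R\,m(2m)^{\Delta/2}\big(L+(\ell+1)^{\Delta+3}\log n\big)+m\ell\log n\Big).$$
Since $L=O(\ell\log(m/\delta))$ and $R=O(\ell\log^2(m/\delta))$, this is within the stated bound. Each invocation takes $\mathrm{poly}(n,m)$ time, apart from its recursive calls. ∎

## B Weighted Patches

We prove Theorem 4.5. First fix an integer budget $K\ge0$. Starting from $V$, process a sufficient set $S$ as follows.

1. Remove single pixels until a locally minimal sufficient set $E\subseteq S$ is reached. If $c(E)\le K$, report $E$ and give $S$ no children.
2. Otherwise $c(S)\ge c(E)>K$, and we *expand* $S$. Select each patch $P_j$ that meets $S$ independently with probability
$$\pi_j=\min\Big(1,\frac{w_j}{c(S)-K}\Big).$$
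For each selected patch, process the child $S\setminus P_j$ if it is sufficient.

Every child is smaller than its parent, so the depth is at most $n$. For any $X\subseteq S$, the patches that meet $S$ but not $X$ have total weight $c(S)-c(X)$. These are exactly the patches whose children contain $X$.

**Cost.** Fix a locally minimal sufficient set $E$ with $c(E)>K$. An expanded node $S\supseteq E$ has, in expectation, at most
$$\frac{c(S)-c(E)}{c(S)-K}<1$$
children containing $E$. So the expected number of nodes containing $E$ is at most one at each depth. Every expanded node contains such a set $E$, so at most $m(n+1)$ nodes are expanded in expectation. Each has at most $N$ children.

**Success probability.** Let $T$ be stable with $c(T)\le K$. We show by induction on $d=|S\setminus T|$ that processing $S\supseteq T$ reports a set with probability at least $1/(d+1)$. This is clear if step 1 reports, as it does when $d=0$.

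Otherwise, let $J$ index the patches that meet $S$ but not $T$. Their total weight is at least $c(S)-K$, so $\sum_{j\in J}\pi_j\ge1$. Their children contain $T$ and are sufficient. By induction, each such child, if selected, leads to a report with probability at least $1/d$, independently of the others. The probability of a report is therefore at least
$$1-\prod_{j\in J}\Big(1-\frac{\pi_j}{d}\Big)\ \ge\ 1-e^{-1/d}\ \ge\ \frac1{d+1}.$$

**Choosing the budget.** Let $c^*$ be the least cost of a stable set, and let $h=\lceil\log(W+1)\rceil$. Test a budget by repeating the procedure $\lceil(n+1)\ln(h/\delta)\rceil$ times. A test with $K\ge c^*$ fails with probability at most $\delta/h$.

Use binary search with lower end $-1$ and upper end $W$, initially holding the set $V$. A failed test raises the lower end to $K$. A successful test lowers the upper end to $K$ and supplies a sufficient set of cost at most $K$. The search makes at most $h$ tests. With probability at least $1-\delta$ the lower end stays below $c^*$, so the final set has cost at most $c^*$. ∎
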